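\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathscr P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional mean embeddings as multilevel regressors:\\
optimal rates beyond the Hilbert--Schmidt condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known optimal rates for the regression risk of conditional mean embeddings rest on a Hilbert--Schmidt condition on the conditional expectation operator. We study the problem when this operator is merely bounded, as it is under the assumption with which the embeddings were introduced, and in all cases in between. We prove that the classical rate $n^{-bc/(bc+1)}$ survives whenever the widths of the output kernel decay faster than an explicit threshold. At the threshold a factor $\log n$ appears, and below it the exponent changes. One estimator attains all these rates without knowing the smoothness, and lower bounds for Sobolev kernels match them up to constants. The standard estimator is polynomially slower, whatever its regularisation schedule. For first-order Sobolev kernels on the circle, for example, we obtain the optimal rate $n^{-2/3}$ where the standard estimator cannot beat $n^{-1/2}$.
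\end{abstract}

\section{Introduction/Motivation}

A conditional mean embedding represents the law of an output $Y$ given an input $X=x$ as a point in a reproducing kernel Hilbert space (RKHS) $\cH_L$. \citet{song09,song10} developed these embeddings under the assumption that $\E[h(Y)|X=\cdot\,]$ belongs to an input RKHS $\cH_K$ for each $h\in\cH_L$. \citet{gru12} identified the usual estimator as ridge regression with the operator-valued kernel $K\,\Id$. From the theory of \citet{cap07} they deduced rates that are minimax up to a logarithm, provided $\cH_L$ has finite dimension. They asked whether the rates deteriorate in infinite dimension, and whether other operator-valued kernels would be useful.

\citet{li22,li24} and \citet{meunier24} have since obtained the optimal rate in infinite dimension. Their theorems require the conditional expectation operator to be \emph{Hilbert--Schmidt} from $\cH_L$ to $\cH_K$, or to a power of $\cH_K$. The assumption of Song et al.\ only makes it \emph{bounded}. The two conditions agree in finite dimension, but in general they are far apart. If $Y=X$ and $K=L$, the operator is the identity, which is bounded but not Hilbert--Schmidt. The same happens for smooth invertible dynamics on a torus with a Sobolev kernel.

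This paper gives sharp rates under the weaker condition. Finite dimensionality is replaced by polynomial decay of the widths of $L$. This is a property of the output kernel alone, and Gaussian and Mat\'ern kernels on bounded sets have it. Above an explicit threshold for the decay, we recover the full finite-dimensional rate without the Hilbert--Schmidt condition. We also find the minimax rate at and below the threshold. Finally, we prove that no new analysis of the standard estimator could give these rates. So under the original assumption, both questions of Gr\"unew\"alder et al.\ have a positive answer: the rates of $K\,\Id$ do deteriorate, and regularising different output directions differently repairs this as far as is possible.

\section{Background}

We fix notation and describe the classes of distributions to be studied.

\subsection{Conditional mean embeddings}

Let $\cX,\cY$ be Polish spaces. Let $K,L$ be measurable kernels on them with separable RKHSs $\cH_K,\cH_L$, scaled so that $K(x,x)\le1$ and $L(y,y)\le 1$. We write $K_x=K(x,\cdot)$ and $L_y=L(y,\cdot)$. The data $(x_i,y_i)_{i\le n}$ are independent draws from a law $P$ with input marginal $P_\cX$. The embedding and the conditional expectation operator are
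\[
\mu^*(x)=\E[L_Y|X=x],\qquad T:\cH_L\to L^2(P_\cX),\quad (Th)(x)=\ip{h}{\mu^*(x)}_L .
\]
For $\mu:\cX\to\cH_L$ put $\|\mu\|_P^2=\E\|\mu(X)\|_L^2$. \citet{gru12} consider the two risks
\[
\Err[\mu]=\sup_{\|h\|_L\le1}\E\,\ip{h}{\mu(X)-\mu^*(X)}_L^2,\qquad
\Err_s[\mu]=\E\|L_Y-\mu(X)\|_L^2 ,
\]
and state their rates for the second. Since
\[
\Err[\mu]\le\|\mu-\mu^*\|_P^2=\Err_s[\mu]-\Err_s[\mu^*],
\]
an upper bound on $\|\mu-\mu^*\|_P^2$ controls both. This is the error we study.

\subsection{Vector-valued regression and source conditions}

For a separable Hilbert space $\cV$, the kernel $K\,\Id_\cV$ generates the RKHS $\cH_K\otimes\cV$ of $\cV$-valued functions. Ridge regression in $\cH_K\otimes\cH_L$ gives the standard estimator, which has the form
\begin{equation}\label{eq:weighted}
\hat\mu(x)=\sum_{i=1}^n\alpha_i(x)L_{y_i}.
\end{equation}
We call \eqref{eq:weighted} an \emph{input-weighted estimator} whenever the real functions $\alpha_i$ depend on the sample only through $x_1,\dots,x_n$. Examples are ridge regression and all other spectral algorithms with a prescribed regularisation schedule, Nadaraya--Watson smoothing, and nearest neighbour averaging.

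Let $A$ be the integral operator of $K$ on $L^2(P_\cX)$. Denote its positive eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$ and the corresponding orthonormal eigenfunctions by $\phi_i$. For a bounded operator $S$ and $0\le\theta\le1$, define the norm
\[
\|S\|_\theta=\sup_{\Pi}\ (\operatorname{rank}\Pi)^{-\theta/2}\,\|S\Pi\|_{HS},
\]
where $\Pi$ runs over the nonzero orthogonal projections of finite rank. It is the Hilbert--Schmidt norm for $\theta=0$ and the operator norm for $\theta=1$. If $S$ is compact with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$, then $\|S\|_\theta^2=\sup_N N^{-\theta}\sum_{j\le N}\varsigma_j^2$.

\paragraph{Definition.}
Fix $\beta,R>0$. For $b>1$, $0<c\le2$ and $0\le\theta\le1$, the class $\PP(b,c,\theta)$ consists of the laws $P$ such that
\begin{equation}\label{eq:class}
\gamma_i\le\beta i^{-b}\ \text{ for all } i,\qquad T=A^{c/2}S\ \text{ for some $S$ with }\|S\|_\theta\le R .
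\end{equation}

The classes grow with $\theta$. The case $\theta=0$ is the source condition of \citet{cap07} and \citet{li22}. By the factorisation lemma of \citet{douglas66}, the assumption of Song et al.\ implies the source condition with $c=\theta=1$ and some finite $R$.

\section{Estimating conditional expectations level by level}

We split the output space into orthogonal levels and solve one regression problem on each. Multilevel ridge estimators were introduced for operator learning by \citet{jin22}. Our levels are chosen so that the responses on the fine levels are uniformly small.

\subsection{Levels of the output space}

Let $J$ run over $1,2,4,\dots$. We say that $L$ has \emph{width exponent} $a>0$ if there are subspaces $V_1\subseteq V_2\subseteq V_4\subseteq\cdots$ of $\cH_L$ and a constant $C_L$ with
\begin{equation}\label{eq:width}
\dim V_J\le J,\qquad \sup_{y\in\cY}\operatorname{dist}(L_y,V_J)^2\le C_LJ^{-a}.
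\end{equation}
Put $V_{1/2}=\{0\}$, let $\Pi_J$ be the orthogonal projection onto $V_J\ominus V_{J/2}$, and set $B_J=\sup_y\|\Pi_JL_y\|_L$. Then $\Pi_J$ has rank at most $J$ and $B_J^2=O(J^{-a})$. Let $J_n$ be the first $J$ for which the supremum in \eqref{eq:width} is at most $1/n$. We use the levels $J\le J_n$ with $B_J>0$. There are $O(\log n)$ of them.

\subsection{The multilevel estimator}\label{sec:estimator}

Let $n_1=\lfloor n/2\rfloor$. On level $J$, take the responses $z_i=\Pi_JL_{y_i}$ and the space $\cH=\cH_K\otimes\operatorname{ran}\Pi_J$. For each $\lambda\in\{1,2^{-1},\dots,2^{-n}\}$, minimise
\begin{equation}\label{eq:ridge}
\sum_{i\le n_1}\|z_i-f(x_i)\|_L^2+(n_1+1)\lambda\|f\|_\cH^2
\end{equation}
once over $\cH$ and once over $\{f\in\cH:\sup_x\|f(x)\|_L\le B_J\}$. Project the values of each minimiser onto the ball of radius $B_J$. This gives $2(n+1)$ candidates $g_j$.

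The remaining data combine the candidates by the progressive mixture rule \citep{yang00,catoni04}. For $n_1<i\le n$ let $\pi_i$ be the probability vector with
\[
\pi_i(j)\propto\exp\Big(-\frac1{8B_J^2}\sum_{n_1<l<i}\|z_l-g_j(x_l)\|_L^2\Big).
\]
The estimator is
\begin{equation}\label{eq:estimator}
\hat\mu_n=\sum_{J\le J_n}\hat g_J,\qquad \hat g_J=\frac1{n-n_1}\sum_{i>n_1}\sum_j\pi_i(j)\,g_j .
\end{equation}
It does not use $b,c,\theta,\beta,R$ or $P_\cX$.

Summing unconstrained minimisers of \eqref{eq:ridge}, with parameter $\lambda_J$ on level $J$, amounts to ridge regression with the kernel
\[
\Gamma(x,x')=K(x,x')\sum_J\lambda_J^{-1}\Pi_J .
\]
In our proofs $\lambda_J$ \emph{decreases} with $J$. Fine output directions carry little noise, so they can and should be fitted with less regularisation than coarse ones.

\section{Sharp convergence rates for embeddings}

We state the three theorems first, then compare them with earlier work, and then discuss the hypotheses in Table~\ref{tab:ass}.

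\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
Output kernel & (i) $L$ has width exponent $a>0$.\\
\hline
True distribution & (ii) $P\in\PP(b,c,\theta)$ with $b>1$, $0<c\le2$, $0\le\theta\le1$.\\
\hline
Only if $c>1$ and $ab\le\theta$ & (iii) $K$ is continuous and $P_\cX$ has full support.\\
\hline
\end{tabular}
\caption{Hypotheses of Theorem~\ref{thm:upper}.}\label{tab:ass}
\end{table}

\subsection{Convergence theorems}

Define
\[
s=\max\Big\{bc-\theta,\ \frac{abc}{a+\theta}\Big\},\qquad t=\max\{1,\ bc+1-a-\theta\},
\]
and
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
n^{-bc/(bc+1)} & \text{if } abc>\theta,\\[2pt]
n^{-bc/(bc+1)}\log n & \text{if } abc=\theta,\\[2pt]
n^{-s/t} & \text{if } abc<\theta.
\end{cases}
\end{equation}

\begin{theorem}[Proof in App.~\ref{app:upper}]\label{thm:upper}
Under the hypotheses of Table~\ref{tab:ass}, the estimator \eqref{eq:estimator} satisfies
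\[
\E\|\hat\mu_n-\mu^*\|_P^2\le C\,r_n\qquad\text{for all } n\ge2,
\]
where $C$ depends only on $a,b,c,\theta,\beta,R,C_L$. In particular, for every $\epsilon>0$,
\[
P^n\big[\Err_s[\hat\mu_n]-\Err_s[\mu^*]>Cr_n/\epsilon\big]\le\epsilon .
\]
\end{theorem}

For the lower bounds let $\cX=\cY=\TT^d=(\mathbb R/\mathbb Z)^d$ with any $d\ge1$, and take the Sobolev kernels
\begin{equation}\label{eq:sobolev}
K(x,x')=\kappa_K\sum_{w\in\mathbb Z^d}\frac{e^{2\pi\mathrm i\,w\cdot(x-x')}}{\langle w\rangle^{db}},\qquad
L(y,y')=\kappa_L\sum_{w\in\mathbb Z^d}\frac{e^{2\pi\mathrm i\,w\cdot(y-y')}}{\langle w\rangle^{d(a+1)}} .
\end{equation}
Here $\langle w\rangle=(1+|w|^2)^{1/2}$, and $\kappa_K,\kappa_L$ make the diagonals equal to one. Truncating the Fourier series shows that $L$ has width exponent $a$. For uniform $P_\cX$ we have $\gamma_i\asymp i^{-b}$, and (iii) holds.

In the next two theorems, $a,b,c,\theta$ are arbitrary in the ranges of Table~\ref{tab:ass}, and $\beta,R$ are sufficiently large constants depending on $a,b,c,\theta,d$. We write $\PP_0$ for the laws in $\PP(b,c,\theta)$ with uniform $P_\cX$.

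\begin{theorem}[Proof in App.~\ref{app:lower}]\label{thm:lower}
For the kernels \eqref{eq:sobolev} and every $\epsilon>0$ there is $\kappa>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\nu_n}\ \sup_{P\in\PP_0}P^n\big[\|\nu_n-\mu^*\|_P^2>\kappa r_n\big]\ge1-\epsilon,
\]
where the infimum is over all estimators.
\end{theorem}

So none of the three lines of \eqref{eq:rate} can be improved, including the logarithm. The last theorem shows that the standard estimator falls short of all three.

\begin{theorem}[Proof in App.~\ref{app:lower}]\label{thm:linear}
For the kernels \eqref{eq:sobolev} and $\theta>0$ there is $\kappa>0$ such that, for all large $n$, every input-weighted estimator $\hat\mu$ satisfies
\[
\sup_{P\in\PP_0}\E\|\hat\mu-\mu^*\|_P^2\ge\kappa\,n^{-s/(s+1)} .
\]
\end{theorem}

For $\theta>0$ we have $s<bc$ and $t<s+1$. Hence $n^{-s/(s+1)}$ always exceeds $r_n$ by a positive power of $n$.

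\paragraph{State of the art.}
For finite-dimensional $\cH_L$ and $(b,c)=(2,1)$, \citet{gru12} give the upper rate $(\log n/n)^{2/3}$ and the lower rate $n^{-2/3}$. For $\theta=0$ and general $\cH_L$, \citet{li22,li24} prove the rate $n^{-bc/(bc+1)}$ with a matching lower bound, using an embedding condition when $c$ is small. \citet{meunier24} extend this to spectral algorithms. These are the closest results to ours, and they all concern input-weighted estimators.

Source conditions in operator norm appear in \citet{talwai22} and \citet{kostic23}. There the error is also measured in an operator norm, as in $\Err$, rather than by $\Err_s$. \citet{yangshi24} study the regression risk of stochastic gradient descent under the condition that corresponds to $\theta=1$, $c>1$, with independent noise and a fourth moment assumption. Their exponent approaches $(bc-1)/(bc+b-1)$, and their lower bounds show that bounded targets are harder than Hilbert--Schmidt ones. They do not use the geometry of the outputs.

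Output structure is used by \citet{brogat22} for reduced-rank regression, and by \citet{jin22} for Hilbert--Schmidt targets that have more output regularity than the loss requires. \citet{chen26} use blockwise least squares to learn bounded operators between Sobolev spaces from pairs of functions, under operator-norm loss. We know of no earlier occurrence of the threshold $abc=\theta$, of the rates \eqref{eq:rate} for $\theta>0$, or of Theorem~\ref{thm:linear}.

\paragraph{Comparison.}
When $abc>1$, Theorem~\ref{thm:upper} gives the best known rate for the Hilbert--Schmidt class $\PP(b,c,0)$ on the whole of the larger class $\PP(b,c,1)$. The theorems of Li et al.\ and Meunier et al.\ can be applied to the larger class after lowering $c$, but Theorem~\ref{thm:linear} limits what this can achieve.

As an example, let $K=L$ in \eqref{eq:sobolev}, so that $a=b-1$, and take $c=\theta=1$. Then $s=b-1$ and $t=1$, and the threshold is the golden ratio $b_*=(1+\sqrt5)/2$. The minimax rate is $n^{-b/(b+1)}$ for $b>b_*$ and $n^{-(b-1)}$ for $b<b_*$. Input-weighted estimators achieve at best $n^{-(b-1)/b}$. For the value $b=2$ considered by Gr\"unew\"alder et al., the rate therefore improves from at best $n^{-1/2}$ to $n^{-2/3}$.

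\subsection{Assumptions}

\paragraph{The output kernel.}
Condition (i) does not involve $P$. It holds for every $a$ if $\cH_L$ has finite dimension. On a bounded subset of $\mathbb R^d$, the standard estimates for the power function \citep[Ch.~11]{wendland05} give every $a$ for the Gaussian kernel, and $a=2r/d-1$ for the Mat\'ern kernel of Sobolev order $r>d/2$. Nestedness costs only a constant, since $V_J$ can be replaced by $V_1+\dots+V_{J/2}$. Thus a Gaussian output kernel, or a Mat\'ern one with $r\ge d$, gives the full rate on all of $\PP(b,c,1)$ for every $b>1$ and $1\le c\le2$.

\paragraph{The distribution.}
We make no assumption on the size of the eigenfunctions $\phi_i$, and conditional densities need not exist. Condition (iii), and the constrained candidates in Section~\ref{sec:estimator}, are needed only when $c>1$ and $ab\le\theta$. In particular, neither is needed in the case $c=1$ of Song et al.

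\paragraph{Misspecification.}
Condition \eqref{eq:class} places $\mu^*$ in the $\|\cdot\|_P$-closure of $\cH_K\otimes\cH_L$, as in \citet{li22}. Gr\"unew\"alder et al.\ do not require this, and compare with the best element of that space instead. For $c\le1$ our bound in expectation extends to their setting (App.~\ref{app:agnostic}).

\section{Outlook}

Boundedness of the conditional expectation operator suffices for the classical rate when the output kernel is regular enough, but the estimator has to change. Three questions remain. First, our lower bounds show that \eqref{eq:rate} is optimal for every $(a,b,c,\theta)$, but particular pairs of kernels may allow faster rates at or below the threshold. Second, we do not know whether (iii) can be dropped. Third, Theorem~\ref{thm:linear} does not cover a ridge parameter selected using the outputs, for instance by cross-validation.

\newpage
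\begin{center}{\Large\bf SUPPLEMENTARY}\end{center}
\appendix

\noindent The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a,b,c,\theta,\beta,R,C_L$ in App.~\ref{app:upper}, and only on $a,b,c,\theta,d$ in App.~\ref{app:lower}.

\section{Regression on a single level}\label{app:level}

On fine levels the best ridge parameter can be far below $1/n$, so we need risk bounds that hold for every $\lambda>0$.

Let $Z$ take values in the ball of radius $B$ of a separable Hilbert space $\cV$, and let $(x_i,z_i)_{i\ge1}$ be independent copies of $(X,Z)$. Put $\cH=\cH_K\otimes\cV$ and $\cR(f)=\E\|Z-f(X)\|^2$. Fix $\tau>0$ and a nonempty closed convex set $\cF\subseteq\cH$. Let $f_n$ minimise
\[
\sum_{i\le n}\|z_i-f(x_i)\|^2+\tau\|f\|_\cH^2
\]
over $\cF$, and let $\bar f_n(x)$ be the projection of $f_n(x)$ onto the ball of radius $B$. We use the notation
\[
\lambda=\frac{\tau}{n+1},\qquad \cN(\lambda)=\sum_i\frac{\gamma_i}{\gamma_i+\lambda},\qquad U_n=\frac{8B^2\cN(\lambda)}{n+1},
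\]
and, as operators on $\cH_K$,
\[
C_X=\E[K_X\otimes K_X],\qquad Q_N=\Big(\tau\Id+\sum_{i\le N}K_{x_i}\otimes K_{x_i}\Big)^{-1}.
\]
We identify $\phi_i$ with its representative $\gamma_i^{-1}\E[\phi_i(X)K_X]\in\cH_K$. Then $\ip{\phi_i}{f}_K=\gamma_i^{-1}\E[\phi_i(X)f(X)]$, and the $\sqrt{\gamma_i}\phi_i$ are orthonormal eigenvectors of $C_X$ that span the orthogonal complement of its null space.

The first lemma adapts the leave-one-out argument of \citet{forster02} and \citet{mourtada23} to vector outputs and convex constraints. See \citet{koren15} for a related stability argument with constraints. We will need the norm term kept on the left.

\begin{lemma}\label{lem:loo}
For every $f\in\cF$,
\[
\E\,\cR(\bar f_n)+\lambda\,\E\|f_{n+1}\|_\cH^2\le\cR(f)+\lambda\|f\|_\cH^2+U_n .
\]
\end{lemma}

\begin{proof}
Let $g=f_{n+1}$, and let $g_i$ be the minimiser when the $i$th of the $n+1$ observations is removed. Put $\Delta=g_i-g$ and $h_i=\ip{K_{x_i}}{Q_{n+1}K_{x_i}}_K\in[0,1]$. Adding the first-order optimality inequalities for $g$ and $g_i$ gives
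\[
q(\Delta):=\sum_{l\le n+1}\|\Delta(x_l)\|^2+\tau\|\Delta\|_\cH^2\le\ip{g_i(x_i)-z_i}{\Delta(x_i)} .
\]
The Cauchy--Schwarz inequality, applied in each coordinate of $\cV$, gives $\|\Delta(x_i)\|^2\le h_i\,q(\Delta)$. Hence $\|\Delta(x_i)\|\le h_i\|g_i(x_i)-z_i\|$, and
\[
\|g(x_i)-z_i\|\ge(1-h_i)\|g_i(x_i)-z_i\|\ge(1-h_i)\|\bar g_i(x_i)-z_i\| .
\]
Since $(1-h_i)^2\ge1-2h_i$ and $\|\bar g_i(x_i)-z_i\|\le2B$, it follows that
\[
\|\bar g_i(x_i)-z_i\|^2\le\|g(x_i)-z_i\|^2+8B^2h_i .
\]
Summing over $i$ and using the minimality of $g$, we get
\[
\sum_i\|\bar g_i(x_i)-z_i\|^2+\tau\|g\|_\cH^2\le\sum_i\|f(x_i)-z_i\|^2+\tau\|f\|_\cH^2+8B^2\sum_ih_i .
\]
Each summand on the left has expectation $\E\,\cR(\bar f_n)$. Moreover $\sum_ih_i=\operatorname{tr}\hat C(\hat C+\lambda)^{-1}$, where $\hat C=(n+1)^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. Compute this trace in an eigenbasis of $C_X$. Jensen's inequality for $\gamma\mapsto\gamma/(\gamma+\lambda)$, applied first to the spectral measures of $\hat C$ and then to the sample, gives $\E\sum_ih_i\le\cN(\lambda)$. Take expectations and divide by $n+1$.
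\end{proof}

\begin{lemma}\label{lem:bias}
Suppose that $f_*=\E[Z|X=\cdot\,]$ equals $\sum_i\phi_iv_i$ in $L^2(P_\cX;\cV)$, with $v_i\in\cV$. Let $\delta_n=\E\|\bar f_n-f_*\|_P^2$.
\begin{enumerate}
\item[(a)] If $\cF=\cH$, then $\displaystyle\delta_n\le\sum_i\frac{\lambda\|v_i\|^2}{\gamma_i+\lambda}+U_n$.
\item[(b)] If $\cF=\cH$ and the series for $f_*$ converges in $\cH$, then with $\lambda'=\lambda+1/(n+1)$,
\[
\delta_n\le2\lambda\sum_i\frac{\lambda'\|v_i\|^2}{\gamma_i(\gamma_i+\lambda')}+U_n .
\]
\item[(c)] If $\cF=\{f\in\cH:\sup_x\|f(x)\|\le B\}$ and the series converges in $\cH$ to an element of $\cF$, then
\[
\delta_n\le4\lambda\sum_i\frac{\lambda\|v_i\|^2}{\gamma_i(\gamma_i+\lambda)}+2U_n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\cR(f)-\cR(f_*)=\|f-f_*\|_P^2$. For (a), apply Lemma~\ref{lem:loo} with $f=\sum_i\gamma_i(\gamma_i+\lambda)^{-1}\phi_iv_i$. For (b) and (c), apply it with $f=f_*$. With $u=f_{n+1}-f_*$ this gives
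\begin{equation}\label{eq:basic}
\delta_n\le\E\big[-2\lambda\ip{f_*}{u}_\cH-\lambda\|u\|_\cH^2\big]+U_n .
\end{equation}

(b) Let $M_N=\E Q_N$. The closed form of ridge regression gives $\E u=-\tau M_{n+1}f_*$, where $M_{n+1}$ acts on each output coordinate. We bound $M_N$ by a Jensen recursion of the kind used by \citet{chen22}; compare also the bias bounds of \citet{mourtada22}.

Put $\chi=\tau/(\tau+1)$. The Sherman--Morrison formula and $\ip{K_x}{Q_NK_x}_K\le1/\tau$ give
\[
M_{N+1}\preceq M_N-\chi\,\E[Q_NC_XQ_N]\preceq M_N-\chi M_NC_XM_N\preceq(M_N^{-1}+\chi C_X)^{-1}.
\]
The second step uses $\E[(Q_N-M_N)C_X(Q_N-M_N)]\succeq0$. The third uses $\Id-H\preceq(\Id+H)^{-1}$ with $H=\chi M_N^{1/2}C_XM_N^{1/2}$. The inverses exist because $M_N\succeq(N+\tau)^{-1}\Id$.

By induction, $M_N^{-1}\succeq\tau\Id+N\chi C_X$. Hence $\tau M_{n+1}\preceq\lambda'(C_X+\lambda')^{-1}$. Insert this into \eqref{eq:basic} and drop the term $-\lambda\|u\|_\cH^2$.

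(c) Let $u_i=\int\phi_iu\,dP_\cX$. Then $\ip{f_*}{u}_\cH=\sum_i\gamma_i^{-1}\ip{v_i}{u_i}$. Bessel's inequality gives $\|u\|_\cH^2\ge\sum_i\gamma_i^{-1}\|u_i\|^2$ and $\|u\|_P^2\ge\sum_i\|u_i\|^2$. By Young's inequality,
\[
-\frac{2\lambda}{\gamma_i}\ip{v_i}{u_i}\le\Big(\frac12+\frac\lambda{\gamma_i}\Big)\|u_i\|^2+\frac{2\lambda^2\|v_i\|^2}{\gamma_i(\gamma_i+\lambda)} .
\]
Because of the constraint, $f_{n+1}=\bar f_{n+1}$, so $\E\|u\|_P^2=\delta_{n+1}$. Thus \eqref{eq:basic} gives
\[
\delta_n\le\tfrac12\delta_{n+1}+\Omega_n,\qquad \Omega_n=\sum_i\frac{2\lambda^2\|v_i\|^2}{\gamma_i(\gamma_i+\lambda)}+U_n .
\]
Keep $\tau$ fixed and let $n$ vary. Both $\lambda^2/(\gamma_i+\lambda)$ and $U_n=8B^2\sum_i\gamma_i/((n+1)\gamma_i+\tau)$ are nonincreasing in $n$, and hence so is $\Omega_n$. Iterating and using $\delta_N\le4B^2$ for all $N$ gives $\delta_n\le2\Omega_n$.
\end{proof}

\section{Proof of the upper rates}\label{app:upper}

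The error of $\hat\mu_n$ is bounded by a constant, because $\sum_JB_J^2\lesssim1$. So we may assume that $n$ is large, and in particular that $n^b\le2^n$.

\subsection{Reduction to the best candidates}

Let $\cD_J$ be the minimum of $\E\|g_j-\Pi_J\mu^*\|_P^2$ over the candidates of level $J$. We recall the standard analysis of the mixture rule.

With $\eta=1/(8B_J^2)$ and $\|z\|\le B_J$, the function $v\mapsto e^{-\eta\|v-z\|^2}$ is concave on the ball of radius $B_J$, since $2\eta\|v-z\|^2\le1$ there. Write $\ell_i(g)=\|z_i-g(x_i)\|^2$ and $g^{(i)}=\sum_j\pi_i(j)g_j$. Then
\[
e^{-\eta\ell_i(g^{(i)})}\ge\sum_j\pi_i(j)e^{-\eta\ell_i(g_j)} .
\]
The product of the right-hand sides over $i$ telescopes. Therefore, for each $j$,
\[
\sum_{i>n_1}\ell_i(g^{(i)})\le\sum_{i>n_1}\ell_i(g_j)+8B_J^2\log(2n+2).
\]
Both $g^{(i)}$ and $g_j$ are independent of the $i$th observation. Taking expectations and using convexity of the risk gives
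\[
\E\|\hat g_J-\Pi_J\mu^*\|_P^2\le\cD_J+\frac{16B_J^2\log(2n+2)}n .
\]
The levels are orthogonal, and the component of $\mu^*$ orthogonal to $V_{J_n}$ has squared norm at most $1/n$. Hence
\[
\E\|\hat\mu_n-\mu^*\|_P^2\lesssim\sum_{J\le J_n}\cD_J+\frac{\log n}n .
\]
The last term is $O(r_n)$. It remains to show that $\sum_J\cD_J\lesssim r_n$.

\subsection{Bounds for one level}

Trivially,
\begin{equation}\label{eq:B0}
\cD_J\le4B_J^2\lesssim J^{-a}.
\end{equation}
By \eqref{eq:class}, $\Pi_J\mu^*=\sum_i\phi_iv_i$ with $v_i=\Pi_JT^*\phi_i$. Thus $\|v_i\|^2=\gamma_i^c\rho_i$, where $\rho_i=\|\Pi_JS^*\phi_i\|^2$. The vectors $\Pi_JS^*\phi_i$ with $i\le N$ span a subspace of $\operatorname{ran}\Pi_J$ of dimension at most $\min(N,J)$. If $\Pi$ projects onto this subspace, then
\begin{equation}\label{eq:rho}
\sum_{i\le N}\rho_i\le\|S\Pi\|_{HS}^2\le R^2\min(N,J)^\theta .
\end{equation}
For $c>1$ the series $\sum_i\phi_iv_i$ therefore converges in $\cH$, and Lemma~\ref{lem:bias}(b) applies. Under (iii), its sum is continuous and is bounded by $B_J$ on a dense set, so Lemma~\ref{lem:bias}(c) applies as well.

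\begin{lemma}\label{lem:block}
Let $m\ge1$ be real. If $c>1$, then
\begin{equation}\label{eq:Bsat}
\cD_J\lesssim J^\theta m^{-b}(m^{-b}+n^{-1})^{c-1}+J^{-a}m/n .
\end{equation}
If $c\le1$ or (iii) holds, then
\begin{equation}\label{eq:B1}
\cD_J\lesssim J^\theta m^{-bc}+J^{-a}m/n .
\end{equation}
If, in the latter case, also $0<\theta<bc$ and $m\le J$, then
\begin{equation}\label{eq:B2}
\cD_J\lesssim m^{\theta-bc}\big(1+\log(J/m)\big)+J^{-a}m/n .
\end{equation}
\end{lemma}

\begin{proof}
For $m>n$ all three bounds follow from \eqref{eq:B0}. For $m\le n$, choose $\lambda$ on the grid with $m^{-b}/2<\lambda\le m^{-b}$, and apply Lemma~\ref{lem:bias} with sample size $n_1$. Since $b>1$, we have $\cN(\lambda)\lesssim m$, so $U_{n_1}\lesssim J^{-a}m/n$. For the bias we use
\[
\frac{\lambda\gamma^z}{\gamma+\lambda}\le\min(\gamma,\lambda)^z\qquad(0\le z\le1)
\]
together with $\sum_i\rho_i\le R^2J^\theta$. Part (b) then gives \eqref{eq:Bsat}. Part (a) gives \eqref{eq:B1} for $c\le1$, and part (c) gives it for $c>1$.

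For \eqref{eq:B2}, group the indices dyadically. By \eqref{eq:rho}, every nondecreasing $\Phi\ge0$ satisfies
\[
\sum_i\Phi(\gamma_i)\rho_i\lesssim\sum_{N=1,2,4,\dots}\Phi(\beta N^{-b})\min(N,J)^\theta .
\]
There are three cases.
\begin{itemize}
\item If $c\le1$, use part (a) with $\Phi(\gamma)=\min(\gamma,\lambda)^c$. The $N$th term is $\lesssim N^\theta\max(N,m)^{-bc}$.
\item If $0<b(c-1)<\theta$, use part (a) with $\Phi(\gamma)=\gamma^{c-1}\min(\gamma,\lambda)$. The $N$th term is $\lesssim N^{\theta-b(c-1)}\max(N,m)^{-b}$.
\item If $b(c-1)\ge\theta$, use part (c) with $\Phi(\gamma)=\lambda\min(\gamma,\lambda)^{c-1}$. The $N$th term is $\lesssim m^{-b}\max(N,m)^{-b(c-1)}\min(N,J)^\theta$.
\end{itemize}
In each case the bound on the $N$th term is at most $m^{\theta-bc}$. It increases geometrically for $N\le m$ and decreases geometrically for $N\ge J$. There are $O(1+\log(J/m))$ terms in between, which proves \eqref{eq:B2}.
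\end{proof}

\subsection{Summing the levels: proof of Theorem~\ref{thm:upper}}

Suppose first that $c>1$ and $ab>\theta$, so that $abc>\theta$. Choose $\zeta$ with $\theta/b<\zeta<a$, put $m_0=n^{1/(bc+1)}$, and use \eqref{eq:Bsat} with $m=m_0J^\zeta$. Since $m^{-b}+n^{-1}\le2m_0^{-b}$,
\[
\cD_J\lesssim n^{-bc/(bc+1)}\big(J^{\theta-b\zeta}+J^{\zeta-a}\big).
\]
The sum over dyadic $J$ is $O(r_n)$.

In all other cases \eqref{eq:B1} is available. With $m=(nJ^{a+\theta})^{1/(bc+1)}$ it gives
\begin{equation}\label{eq:balanced}
\cD_J\lesssim n^{-bc/(bc+1)}\,J^{(\theta-abc)/(bc+1)} .
\end{equation}
If $abc>\theta$, this is a convergent geometric series. If $abc=\theta$, there are $O(\log n)$ equal terms. This proves the first two lines of \eqref{eq:rate}.

Now let $abc<\theta$. For any $J_*\ge1$, the sum of \eqref{eq:balanced} over $J\le J_*$ is at most a constant times its value at $J_*$.

If $bc\le a+\theta$, then $s/t=abc/(a+\theta)$. Take $J_*=n^{bc/(a+\theta)}$. The value of \eqref{eq:balanced} at $J_*$ is $J_*^{-a}=r_n$. By \eqref{eq:B0}, the levels $J>J_*$ also contribute $O(J_*^{-a})$.

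If $bc>a+\theta$, then $s=bc-\theta$ and $t=bc+1-a-\theta$. Take $J_*=n^{1/t}$. The value of \eqref{eq:balanced} at $J_*$ is $J_*^{-s}=r_n$. For $J>J_*$, use \eqref{eq:B2} with $m=J_*(J/J_*)^\zeta$ and $\zeta=\min(a,1)/2$. This gives
\[
\cD_J\lesssim r_n\Big[(J/J_*)^{-\zeta s}\big(1+\log(J/J_*)\big)+(J/J_*)^{\zeta-a}\Big],
\]
and the sum over dyadic $J>J_*$ is $O(r_n)$.

The bound in probability follows from Markov's inequality.\qed

\subsection{The misspecified case}\label{app:agnostic}

Let $c\le1$, and let $\mu'$ be the orthogonal projection of $\mu^*$ onto the closure of $\cH_K\otimes\cH_L$ in $L^2(P_\cX;\cH_L)$. Assume \eqref{eq:class} with $T$ replaced by $h\mapsto\ip{h}{\mu'(\cdot)}_L$. Then
\[
\E\,\Err_s[\hat\mu_n]-\inf_{\mu\in\cH_K\otimes\cH_L}\Err_s[\mu]\lesssim r_n .
\]
To see this, redefine $\cD_J$ as $\min_j\E\,\cR(g_j)-\cR(\Pi_J\mu')$, where $\cR$ is the risk on level $J$. Lemma~\ref{lem:loo} and the mixture bound hold for $\cR$ with leading constant one and require no model for $\mu^*$. For $f\in\cH$ we have $\cR(f)-\cR(\Pi_J\mu')=\|f-\Pi_J\mu'\|_P^2$, so Lemma~\ref{lem:bias}(a) holds for this excess risk. The bound \eqref{eq:B0} and the bound $1/n$ for the discarded levels are unchanged. No other probabilistic bound was used for $c\le1$.

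\section{Proofs of the lower rates}\label{app:lower}

The alternatives must be genuine conditional laws. Below the threshold, the perturbations we need can be too large to add to a uniform density. We therefore add them to a base density concentrated near the graph of a multivalued map. The number of branches is chosen so that the base density itself satisfies the source condition.

\subsection{Notation and standard facts}

Let $P_\cX$ be uniform, and take $\beta$ large enough for the eigenvalue condition. Let $\Lambda^z$ be the Fourier multiplier $\langle w\rangle^{dz/2}$. For a function $p$ on $\TT^d\times\TT^d$, put
\[
(T_ph)(x)=\int p(x,y)h(y)\,dy,\qquad S_p=\Lambda^{bc}\,T_p\,\Lambda^{-a-1}.
\]
We have $A^{-c/2}=\kappa_K^{-c/2}\Lambda^{bc}$, and $\kappa_L^{1/2}\Lambda^{-a-1}$ is an isometry from $L^2$ onto $\cH_L$. So conditional densities $p$ with $\|S_p\|_\theta\lesssim1$ define laws in $\PP_0$, once $R$ is large enough.

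Let $\DD=\{1,2^d,4^d,\dots\}$. For $m\in\DD$, let $I_m$ be the regular grid of $m$ points in $\TT^d$ that contains $0$. Sufficiently smooth periodised tensor Daubechies wavelets \citep[Ch.~3]{meyer92} provide orthonormal functions $\psi_{m,u}$, for $m\in\DD$ and $u\in I_m$, and a constant $D$ with the following properties. Each $\psi_{m,u}$ has mean zero and is supported within sup-distance $Dm^{-1/d}$ of $u$. Moreover $\sum_u|\psi_{m,u}|\le D\sqrt m$, and
\begin{equation}\label{eq:wavelet}
\Big\|\Lambda^z\sum_{m,u}\alpha_{m,u}\psi_{m,u}\Big\|_{L^2}^2\lesssim\sum_{m,u}m^z\alpha_{m,u}^2\qquad\text{for } z\in\{bc,\ a+1,\ -a-1\}.
\end{equation}

We also use the following bound \citep[Thm.~4.4.5]{vershynin18}. There is an absolute constant $C_0\ge1$ such that an $M\times k$ matrix of independent uniform signs, with $k\le M$, has squared operator norm at most $C_0M$ with probability at least $1-2e^{-M}$.

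\subsection{The alternatives}

A \emph{layer} is a triple $(m,J,k)\in\DD^3$ with $k\le J\le m$. Put $G=J/k$. Let $[u]_G$ be the point obtained by rounding each coordinate of $u$ down to the grid $I_G$. The \emph{edges} of the layer are the pairs $e=(u,v)\in I_m\times I_J$ with
\[
k^{1/d}v=[u]_G\quad\text{in }\TT^d .
\]
They form $G$ disjoint complete bipartite graphs, each with $m/G$ points $u$ and $k\le m/G$ points $v$. There are $mk$ edges in all.

Fix a small $\varepsilon_0\in(0,1]$. No implied constant will depend on it. For signs $\sigma_e=\sigma_{uv}$, define
\[
q(x,y)=\varepsilon\sum_{e=(u,v)}\sigma_e\,\psi_{m,u}(x)\psi_{J,v}(y),\qquad
\varepsilon^2=\varepsilon_0^2\,G\,J^{a+\theta}m^{-bc-1}.
\]
Give each edge the weight $W_e=\varepsilon^2J^{-a-1}$. Then
\begin{equation}\label{eq:layer}
|q|\le D^2\varepsilon\sqrt{mJ},\qquad \sum_eW_e=\varepsilon_0^2J^\theta m^{-bc}.
\end{equation}
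View the signs as an $I_m\times I_J$ matrix with zeros off the edges. We call them \emph{good} if this matrix has squared operator norm at most $C_0m/G$. For $k=1$ all signs are good. In general, uniform random signs fail to be good with probability at most $2Ge^{-m/G}$.

A \emph{model} consists of a base density $p_0$ and a set of layers. Its members are $p_\sigma=p_0+\sum q$, where the sum runs over the layers. We call $\sigma$ good if it is good in every layer, and we write $W$ for the total weight of all edges. We use three models.

\paragraph{Model 1.}
Take $p_0=1$ and the single layer $(m,1,1)$, where $m\in\DD$ is minimal with $m^{bc+1}\ge n$. Then $W\asymp\varepsilon_0^2n^{-bc/(bc+1)}$.

\paragraph{Model 2 (for $abc=\theta$).}
Take $p_0=1$ and the layers $(m_J,J,J)$ for $J\in\DD$ with $J\le n^\delta$, where $m_J\in\DD$ is minimal with $m_J^{bc+1}\ge nJ^{a+\theta}$. Fix $\delta>0$ so small that $J\le m_J$ and $m_JJ\le n^{1-\delta}$ for large $n$. Each value of $m_J$ occurs boundedly often, and we keep only one layer for each value. The number of remaining layers is $\asymp\log n$. By \eqref{eq:layer} and $abc=\theta$, each has weight $\asymp\varepsilon_0^2n^{-bc/(bc+1)}$. Hence $W\asymp\varepsilon_0^2r_n$.

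\paragraph{Model 3 (for $\theta>0$).}
Given $m\in\DD$, take the single layer $(m,J,k)$, where $J$ and $k$ are the largest elements of $\DD$ with
\[
J\le\min\{m,\ m^{bc/(a+\theta)}\},\qquad k\le\min\{m,\ m^{\max(bc-a-\theta,\,0)}\}.
\]
Thus $k=1$ if $bc\le a+\theta$, and $J=m$ otherwise. In both cases
\begin{equation}\label{eq:model3}
kJ^{a+\theta}\le m^{bc},\qquad \varepsilon^2/G\le\varepsilon_0^2m^{-t},\qquad W\asymp\varepsilon_0^2m^{-s}.
\end{equation}
Let $F_N(z)=\sum_{|j|<N}(1-|j|/N)e^{2\pi\mathrm ijz}\ge0$ be the Fej\'er kernel, and set
\[
p_0(x,y)=\prod_{l=1}^dF_N\big(k^{1/d}y_l-x_l\big),\qquad N=\max\Big\{1,\Big\lfloor\frac{G^{1/d}}{4D+2}\Big\rfloor\Big\}.
\]

\begin{lemma}\label{lem:valid}
Let $\varepsilon_0$ be small, and let $n$ (in Model 3, $m$) be large. In each model the following hold.
\begin{enumerate}
\item[(a)] Every $p_\sigma$ is a conditional density, and $p_\sigma\gtrsim G$ on the support of $\psi_{m,u}\otimes\psi_{J,v}$ for every edge.
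\item[(b)] If $\sigma$ is good, then $\|S_{p_\sigma}\|_\theta\lesssim1$.
\item[(c)] Uniform random signs are good with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\int p_\sigma(x,y)\,dy=1$, because $p_0$ is a conditional density and the wavelets have mean zero. In Models 1 and 2 we have $G=1$, and \eqref{eq:layer} bounds $|p_\sigma-1|$ by $O(m^{-bc/2})$ and $O(n^{-\delta/2}\log n)$ respectively. So $p_\sigma\ge1/2$.

In Model 3, let $(x,y)$ lie in the support of $\psi_{m,u}\otimes\psi_{J,v}$ for an edge $(u,v)$. Then $k^{1/d}y$ is within $DG^{-1/d}$ of $[u]_G$, and $x$ is within $(D+1)G^{-1/d}$ of $[u]_G$. So each $k^{1/d}y_l-x_l$ is within $1/(2N)$ of an integer; for $N=1$ this is automatic. On that set $F_N\ge4N/\pi^2$, and hence $p_0(x,y)\gtrsim G$. By \eqref{eq:layer}, $J=kG$ and \eqref{eq:model3}, we have $|q|\le D^2\varepsilon_0G$. Outside these supports $q=0$. So $|q|\le p_0/2$ everywhere when $\varepsilon_0$ is small.

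(b) We treat the perturbation first. By \eqref{eq:wavelet}, the maps
\[
\alpha\mapsto\sum\alpha_{m,u}\,m^{-bc/2}\Lambda^{bc}\psi_{m,u},\qquad
\alpha\mapsto\sum\alpha_{J,v}\,J^{(a+1)/2}\Lambda^{-a-1}\psi_{J,v}
\]
are bounded from $\ell^2$ to $L^2$. Call them $\Psi_1$ and $\Psi_2$. Then $S_{p_\sigma-p_0}=\Psi_1\Sigma\Psi_2^*$, where $\Sigma$ is block diagonal with one block $\varepsilon m^{bc/2}J^{-(a+1)/2}\sigma$ for each layer. This block has rank at most $J$. For good signs its squared norm is at most
\[
\varepsilon^2m^{bc}J^{-a-1}\cdot C_0m/G=C_0\varepsilon_0^2J^{\theta-1}.
\]
The blocks with $J<j/2$ have total rank less than $j$, so $\varsigma_j(\Sigma)^2\lesssim j^{\theta-1}$. For $\theta>0$ this gives $\|S_{p_\sigma-p_0}\|_\theta\lesssim1$. The value $\theta=0$ occurs only in Model 1, where $\Sigma$ has rank one and the same bound holds.

Now consider the base density. If $p_0=1$, then $S_{p_0}$ has rank one and norm one. In Model 3, $T_{p_0}$ maps the frequency $k^{1/d}w$ to the frequency $w$, with a multiplier in $[0,1]$, for $|w|_\infty<N$. It annihilates all other frequencies. So the nonzero squared singular values of $S_{p_0}$ are indexed by these $w$. The one for $w=0$ equals $1$. The others are at most
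\[
\langle w\rangle^{dbc}\langle k^{1/d}w\rangle^{-d(a+1)}\lesssim\Big(k^{-a-1}|w|^{d(bc-a-\theta)}\Big)\,|w|^{d(\theta-1)} .
\]
We check that the factor in parentheses is bounded.
\begin{itemize}
\item If $bc-a-\theta\le0$, it is at most one.
\item If $0<bc-a-\theta<1$, then $k\asymp m^{bc-a-\theta}$ and $|w|^d\lesssim G\le m$, so it is $\lesssim k^{-a}$.
\item If $bc-a-\theta\ge1$, then $G=N=1$ and only $w=0$ occurs.
\end{itemize}
Hence $\varsigma_j(S_{p_0})^2\lesssim j^{\theta-1}$, and $\|S_{p_0}\|_\theta\lesssim1$. The triangle inequality completes (b).

(c) There is nothing to prove when $k=1$. In Model 2 there are $O(\log n)$ layers, each with $G=1$ and $m\ge n^{1/(bc+1)}$. In Model 3 with $bc>a+\theta$, we have $G\le m$, and $m/G=k$ grows like a positive power of $m$. In both cases the sum of $2Ge^{-m/G}$ over the layers tends to zero.
\end{proof}

For $\nu\in L^2(P_\cX;\cH_L)$ and an edge $e=(u,v)$ of a layer $(m,J,k)$, put
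\[
\nu[e]=\int\psi_{m,u}(x)\,\ip{\nu(x)}{\psi_{J,v}}_L\,dx .
\]
By \eqref{eq:wavelet} with $z=a+1$, the functions $J^{-(a+1)/2}\psi_{J,v}$ form a Bessel sequence in $\cH_L$. Let $\mu_\sigma$ and $\mu_0$ be the embeddings of $p_\sigma$ and $p_0$. Using also the orthonormality of the wavelets, we obtain
\begin{equation}\label{eq:coef}
\|\nu\|_P^2\gtrsim\sum_eJ^{-a-1}\nu[e]^2,\qquad \mu_\sigma[e]=\mu_0[e]+\varepsilon\sigma_e,
\end{equation}
where $J$ and $\varepsilon$ are those of the layer containing $e$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the hypercube method of \citet{assouad83}, with a second moment bound. Take Model 1 if $abc>\theta$ and Model 2 if $abc=\theta$. If $abc<\theta$, take Model 3 with $m\in\DD$ minimal such that $m^t\ge n$. In every case,
\[
W\asymp\varepsilon_0^2r_n,\qquad \max_eW_e/W\to0,\qquad \varepsilon^2/G\le\varepsilon_0^2/n\ \text{ in each layer}.
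\]
Flipping one sign changes the density by $\pm2\varepsilon\,\psi_{m,u}\otimes\psi_{J,v}$. By Lemma~\ref{lem:valid}(a), the $\chi^2$-divergence between the two laws is $\lesssim\varepsilon^2/G$. By Pinsker's inequality, their $n$-fold products are within total variation distance $C_1\varepsilon_0$, for a constant $C_1$.

Draw $\sigma$ uniformly, and then draw the sample from $p_\sigma$. Given an estimator $\nu_n$, let $\hat\sigma_e\in\{\pm1\}$ be the sign of $\nu_n[e]-\mu_0[e]$. Choose it arbitrarily if this difference is zero or if $\|\nu_n\|_P=\infty$. Put $\xi_e=\hat\sigma_e\sigma_e$. By \eqref{eq:coef},
\[
\|\nu_n-\mu_\sigma\|_P^2\gtrsim\sum_eW_e\mathbf 1\{\xi_e=-1\}=\tfrac12\Big(W-\sum_eW_e\xi_e\Big).
\]
For $e\ne e'$, condition on all signs except $\sigma_e$. Then $\xi_e\xi_{e'}$ is $\sigma_e$ times a statistic bounded by one, so $|\E\,\xi_e\xi_{e'}|\le C_1\varepsilon_0$. Markov's inequality for $(\sum_eW_e\xi_e)^2$ gives
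\[
\Pr\Big[\sum_eW_e\xi_e>W/2\Big]\le4C_1\varepsilon_0+4\max_eW_e/W .
\]
Together with Lemma~\ref{lem:valid}(c), this shows that with probability at least $1-4C_1\varepsilon_0-o(1)$, the signs are good and $\|\nu_n-\mu_\sigma\|_P^2\gtrsim\varepsilon_0^2r_n$. The $o(1)$ term does not depend on $\nu_n$. So for some good $\sigma$, the error bound holds with at least this probability under $p_\sigma$. The corresponding law lies in $\PP_0$ by Lemma~\ref{lem:valid}. Choosing $\varepsilon_0$ small enough that $4C_1\varepsilon_0\le\epsilon$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

The idea is that a small variance forces small weights, and small weights cannot reproduce a layer of high input resolution. Let $r^*$ be the supremum in the theorem. We may assume that it is finite.

Under the density $p=1$, which belongs to $\PP_0$, the outputs are independent of the inputs. Their features have variance $\E\|L_Y-\E L_Y\|_L^2=1-\kappa_L>0$. The variance of \eqref{eq:weighted} alone therefore gives
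\begin{equation}\label{eq:variance}
(1-\kappa_L)\,\E\sum_i\|\alpha_i\|_{L^2}^2\le r^* .
\end{equation}

Now take Model 3 with $m\asymp n^{1/(s+1)}$ and a fixed small $\varepsilon_0$. For large $n$ there are good signs $\sigma^0$. Put $\sigma_{uv}=\zeta_u\sigma^0_{uv}$, where the $\zeta_u$ are independent uniform signs. Multiplying rows by signs preserves the operator norm, so every such $\sigma$ is good. Draw the sample from $p_\sigma$. The inputs are independent of $\sigma$.

For an edge $e=(u,v)$ we have $\hat\mu[e]=\sum_i\ip{\alpha_i}{\psi_{m,u}}_{L^2}\,\psi_{J,v}(y_i)$, and
\[
\E[\psi_{J,v}(y_i)\,|\,\sigma,x_1,\dots,x_n]=(T_{p_0}\psi_{J,v})(x_i)+\varepsilon\sum_{u'}\sigma_{u'v}\psi_{m,u'}(x_i),
\]
where $u'$ runs over the neighbours of $v$. We have $\E\sigma_{uv}=0$ and $\E\,\sigma_{uv}\sigma_{u'v}=\mathbf 1\{u=u'\}$. With \eqref{eq:coef}, this gives
\[
\E\big[\sigma_e\,(\mu_\sigma-\hat\mu)[e]\big]=\varepsilon(1-\omega_u),\qquad
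\omega_u:=\E\sum_i\ip{\alpha_i}{\psi_{m,u}}_{L^2}\,\psi_{m,u}(x_i).
\]
Let $\bar\omega=m^{-1}\sum_u\omega_u$. Every $u$ lies on exactly $k$ edges, and all edges have the same weight. So \eqref{eq:coef} and Jensen's inequality yield
\[
r^*\ge\E\|\hat\mu-\mu_\sigma\|_P^2\gtrsim\sum_{e=(u,v)}W_e(1-\omega_u)^2\ge W(1-\bar\omega)^2 .
\]
On the other hand, the Cauchy--Schwarz and Bessel inequalities and \eqref{eq:variance} give
\[
\bar\omega^2\le\frac1{m^2}\Big(\E\sum_i\|\alpha_i\|_{L^2}^2\Big)\Big(\E\sum_{i,u}\psi_{m,u}(x_i)^2\Big)\le\frac{n\,r^*}{(1-\kappa_L)\,m} .
\]
Hence either $r^*\ge(1-\kappa_L)m/(4n)$, or $|\bar\omega|\le1/2$ and $r^*\gtrsim W\asymp\varepsilon_0^2m^{-s}$. Both lower bounds are of order $n^{-s/(s+1)}$.\qed

\end{document}
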